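# MATCHING THE IDEAL LOCAL BANDWIDTH MATRIX, UP TO LOGARITHMS, IN BIVARIATE LOCAL LINEAR SMOOTHING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider an oracle that chooses, separately at every point of the plane, the size, eccentricity and orientation of the elliptical window of a local linear smoother. Its risk is measured by the squared uniform error of affine approximation on the window, plus the usual variance bound. We construct a data-driven choice of windows whose mean integrated squared error is at most a constant times $(\log n)^4$ times the integrated oracle risk. The result holds in the white noise model and in density estimation, for every periodic function with a known bound. No smoothness is assumed, and the oracle's windows at neighbouring points may be unrelated. The proof uses Brouwer's theorem to enclose each point in a rigid frame of long windows, and shows that a small set of windows supplies enough frames to determine the function. The estimator involves an exhaustive search. In the white noise model we also show that a factor of order $\log n/(\log\log n)^2$ is unavoidable in the plane, and a factor of order $n^{1/6}$ in three or more dimensions.

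AMS SUBJECT CLASSIFICATION. Primary 62G07, Secondary 62G08, 42B25.

SHORT TITLE. Ideal local bandwidth matrices.

## 1 Introduction

A local smoother adapts to an inhomogeneous function by changing its window from point to point. Fan, Hall, Martin and Patil (1993) studied this ability on the line, modelling inhomogeneity by short episodes of high frequency. Their benchmark was the best rate available at each point for the single function in hand. They showed that wavelet thresholding meets it up to a logarithmic factor, and argued that a locally chosen bandwidth does better still.

In the plane an episode has a matrix of frequencies, and their model becomes
$$f(x)=f_0(x)+\sum_{j=1}^N\gamma_j\{\Omega_j(x-x_j)\}.\tag{1.1}$$
The window suited to an episode is now an ellipse with its own orientation. Episodes may cross, converge on a point, or combine to form curved edges. We ask whether the best local window remains an attainable benchmark. Our answer applies to every bounded function, so we shall not need to assume (1.1).

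Let $R_n(f)$ be the integral over $x$ of the smallest bound for squared bias plus variance offered by any ellipse centred at $x$; see (2.1). Our main result is that a data-driven local linear smoother $\hat f$ satisfies
$$E\int(\hat f-f)^2\le C(\log n)^4R_n(f)\tag{1.2}$$
for every periodic $f$ on the plane with $|f|\le B$, where $B$ is known and $C$ depends only on $B$. In the white noise model, we show that (1.2) would be false without a logarithmic factor. In three or more dimensions it fails by a power of $n$, even for functions whose only irregular feature is a smooth saddle-shaped edge.

The difficulty is that ellipses are not nested. Take two perpendicular strips of width $n^{-1/2}$. Let $f=1$ on one and $f=-1$ on the other, and give their intersection either value. In both cases the oracle has risk $O(n^{-1/2})$ at the centre of the intersection, yet the data cannot tell the cases apart. So (1.2) has no pointwise version. One must show instead that a function of small ideal risk cannot contain many such ambiguous places. This depends on the topology of the plane.

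Section 2 states the main result. Section 3 describes the reconstruction theorem on which it rests, and Section 4 gives the lower bounds. The proofs are collected in Section 5.

Comparison with an ideal spatially adaptive estimator is due to Donoho and Johnstone (1994). For nested windows, local oracle inequalities were obtained by Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997) and Nemirovski (2000). Kerkyacharian, Lepski and Picard (2001), Goldenshluger and Lepski (2014) and Lepski (2015) select a bandwidth for each coordinate. The closest work is that of Goldenshluger and Lepski (2008), whose kernels may also be rotated. In their inequality the bias of a kernel at $x$ is replaced by the largest average, over the competing kernels at $x$, of the bias of that same kernel at other points. A window must therefore suit its translates as well as its own position. Our benchmark makes no such demand.

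Wedgelets, curvelets and bandlets (Donoho 1999; Candès and Donoho 2004; Dossal, Le Pennec and Mallat 2011) compete with the best approximation from a prescribed library, and are nearly minimax for smooth edges. Locally steered elliptical kernels are used in image processing (Takeda, Farsiu and Milanfar 2007). We know of no earlier bound such as (1.2) for an unrestricted field of ellipses.

## 2 Local linear estimators with a variable bandwidth matrix

**2.1 Models and ideal risk.** Let $f$ be a Borel function on $\mathbb R^2$, of period one in each coordinate, with $|f|\le B$ for a known $B\ge1$. Integrals and the $L^2$ norm $\|\cdot\|$ are taken over the unit torus, unless a domain is shown. We treat two models.

1. In the *white noise model* we observe $dY=f\,dx+n^{-1/2}d\xi$, where $\xi$ is standard Gaussian white noise. Put $\hat I(h)=\int h\,dY$.
2. In *density estimation* we observe a random sample $X_1,\dots,X_n$ from the density $f$ on the torus. Put $\hat I(h)=n^{-1}\sum_ih(X_i)$.

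Let $U$ be the open unit disc. A *window* centred at $x$ is an ellipse $W=x+AU$, where the bandwidth matrix $A$ is symmetric and positive definite, with eigenvalues at most $1/2$. Write $|W|$ for its area. By symmetry, the least-squares affine fit on $W$ takes at $x$ the value
$$\hat f_A(x)=\hat I(1_W)/|W|.$$
See Ruppert and Wand (1994) for local linear smoothing with bandwidth matrices. Put
$$\beta(W)=\inf_{P\ \mathrm{affine}}\ \sup_W|f-P|.$$
The bias of $\hat f_A(x)$ is at most $2\beta(W)$, and its variance is at most $B/(n|W|)$. Define the ideal local risk and the ideal risk by
$$\rho(x)^2=\inf_{W\ \text{centred at}\ x}\Big\{\beta(W)^2+\frac1{n|W|}\Big\},\qquad R_n(f)=\int\rho^2.\tag{2.1}$$
For $n\ge2$ we have $n^{-1}\le\rho^2\le2B^2$. Like other ideal-window benchmarks, (2.1) uses a bound for the bias, and gives no credit for accidental cancellation.

**2.2 The oracle inequality.**

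**Theorem 2.1.** *In either model there is a data-driven field of bandwidth matrices $\hat A(x)$ such that $\hat f(x)=\hat f_{\hat A(x)}(x)$ satisfies*
$$E\|\hat f-f\|^2\le C(\log n)^4R_n(f)$$
*for all $n\ge2$ and all periodic Borel $f$ on $\mathbb R^2$ with $|f|\le B$. The constant $C$ depends only on $B$.*

Two examples indicate the scope of the benchmark. Inside an isolated episode of (1.1) with a twice continuously differentiable shape, the oracle may use a window proportional to $\Omega_j^{-1}U$. This gives local risk of order $(|\det\Omega_j|/n)^{2/3}$, whatever the orientation. Next let $f$ be the indicator of a region with $C^2$ boundary. A point at distance $s$ from the edge has a window with axes of order $s^{1/2}$ and $s$ on which $f$ is constant. Hence $R_n(f)=O(n^{-2/3})$, whereas ordinary wavelet thresholding achieves only about $n^{-1/2}$ for such edges (Candès and Donoho 2004).

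The theorem also covers edges that cross or accumulate, and oriented textures, without any need to describe them. It applies a fortiori to an oracle restricted to local constant fits. We do not know whether it extends to fits of degree two or more, or whether it can be achieved in polynomial time.

## 3 Reconstruction from a small set of windows

**3.1 Plates and frames.** Put $\tau(t)=(nt)^{-1/2}$. Call a point *$t$-regular* if it is the centre of a window of area $t$ with $\beta(W)\le\tau(t)$. Such a point is also $t'$-regular for every $t'<t$.

A *plate* is a triple $(K,P,s)$ consisting of a convex quadrilateral $K$, an affine function $P$, and a power of two $s$, called its level. It is *valid* if every point of $K$ is $s$-regular and $|f-P|\le\tau(s)$ on $K$. Each plate is understood to come with its integer translates.

A *rod* of level $t$ is a segment lying in a plate of level at least $t$. Its *height* is the restriction of $P$.

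Put $\eta=10^{-4}$ and $D=50/\eta$. Let $\delta$ be a small absolute constant and $L$ a large one; both are fixed in Section 5. A *frame* of level $t$ about $x$ is one of the following two arrangements of rods of level $t$. It is valid if its plates are valid.

1. A *triangle* $T$ has $x$ in its interior, area at most $t/20$, and rods for sides. Let $G$ be the affine function which equals, at each vertex, the height of one of the sides meeting there. The *value* of the frame is $G(x)$.

2. A *grid* consists of affine coordinates $(u,v)$ with origin $x$, in which the unit square has area $t/L$, together with three rows and three columns:
$$v=v_i+s_iu,\quad|u|\le L^{1/2};\qquad\qquad u=u_j+r_jv,\quad|v|\le L^{1/2}.$$
The slopes satisfy $|s_i|,|r_j|\le\delta$. The $v_i$ lie in $[-D,D]$, are at least $1/D$ apart, and include a positive and a negative number. The same holds for the $u_j$.

To define the value of a grid, let row $i$ have height $c_i+k_iu$, and put
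$$\Delta(\lambda)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\{(v_i-v_j)(k_i-k_j)-(c_i-c_j)(s_i-s_j)\}.\tag{3.1}$$
The value is $\sum\lambda_ic_i$, where $\lambda$ minimises $|\Delta(\lambda)|$ subject to $\sum\lambda_i=1$, $\sum\lambda_iv_i=0$ and $|\sum\lambda_iv_i^2|\le1$.

Geometrically, the three sides of a triangle span a plane in space, and the rows and columns of a grid lie near a doubly ruled surface. A long window passing through either frame is forced to follow that surface.

**3.2 The reconstruction.** Given a finite set $\mathcal S$ of plates, define $g_{\mathcal S}(x)$ as follows. Start with the number $0$, and run through the levels $t=1,\frac12,\frac14,\dots$ that are at least $n^{-2}$. Whenever $\mathcal S$ supplies a frame of level $t$ about $x$, choose one, with value $c$ say. Move the current number to the nearest point of
$$[\,c-C_1\tau(t),\ c+C_1\tau(t)\,],$$
where $C_1$ is the absolute constant in Lemma 5.2. Finally, truncate to $[-B,B]$. All these operations are semi-algebraic, so the choices may be made Borel in $x$. The function $g_{\mathcal S}$ depends only on $\mathcal S$, $n$ and $B$.

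**Theorem 3.1.** *For each $n\ge2$ there is a list $\mathcal K_n$ of at most $n^C$ plates with the following property. For every periodic Borel $f$ on $\mathbb R^2$ with $|f|\le B$, some $\mathcal S\subset\mathcal K_n$ satisfies*
$$\#\mathcal S\le C(\log n)^3\,nR_n(f),\qquad\|g_{\mathcal S}-f\|^2\le C(\log n)^2R_n(f).$$
*Here $C$ depends only on $B$.*

Thus $nR_n(f)$ bounds the number of parameters needed to describe $f$, up to logarithms, although it was defined by unrelated choices at different points. The plates in $\mathcal S$ need not cover the plane. They need only enclose most of its points.

The theorem is a form of sample compression (Floyd and Warmuth 1995). The fixed-point equation in its proof resembles that of Tyler (1987) for a scatter matrix, and the passage through successive intervals is in the spirit of Lepski's method. Theorem 2.1 follows by penalised selection of $\mathcal S$, as in Barron, Birgé and Massart (1999).

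## 4 Limits to adaptation

Definition (2.1) extends to dimension $d$, with ellipsoids and volumes in place of ellipses and areas.

**Theorem 4.1.** *Consider the white noise model in dimension $d$. There are constants $c,C>0$, depending only on $d$, such that for all large $n$ and every estimator $\tilde f$ there is an indicator function $f$ with*

*(i) $R_n(f)\le Cn^{-1}(\log\log n)^2$ and $E\|\tilde f-f\|^2\ge cn^{-1}\log n$, if $d=2$;*

*(ii) $R_n(f)\le Cn^{-2/3}$ and $E\|\tilde f-f\|^2\ge cn^{-1/2}$, if $d\ge3$.*

In (i) the function is a single short episode at an unknown location. Hence the best possible factor in Theorem 2.1, for the white noise model, lies between the orders $\log n/(\log\log n)^2$ and $(\log n)^4$.

In (ii) the function has a saddle-shaped edge. On either side of such an edge there are long windows tangent to it, so the oracle gains even where the position of the edge cannot be determined from the data. We do not claim that the resulting factor $n^{1/6}$ is the largest possible.

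## 5 Proofs

**Proof of Theorem 3.1.** Since $R_n(f)\ge1/n$, we may assume that $n$ is large.

*Windows and plates.* The infimum in (2.1) may be taken over rational matrices. So $\rho$ is Borel, and we may choose, measurably and periodically in $y$, a window that attains it within a factor two. After shrinking this window about its centre we obtain a window $W(y)$ with
$$|W(y)|=V(y):=\{2n\rho(y)^2\}^{-1},\qquad\beta\{W(y)\}\le\tau\{V(y)\}.$$
Note that $(4B^2n)^{-1}\le V\le\frac12$. Write $\alpha W(y)$ for the dilate of $W(y)$ about $y$ by the factor $\alpha$.

Every point of $\frac12W(y)$ is $V(y)/4$-regular. Let $s$ be the power of two in $(V(y)/8,V(y)/4]$. Take the rectangle circumscribed about $\frac13W(y)$, and the best affine approximation to $f$ on $W(y)$. The minor axis of $W(y)$ is at least $c/n$, so for $y\in[0,1)^2$ the coefficients of that approximation are $O(n)$. Round the vertices and the coefficients to a sufficiently fine grid, of mesh proportional to $1/n$. This gives a valid plate $(K(y),P_y,s)$ with
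$$\tfrac14W(y)\subset K(y)\subset\tfrac12W(y).$$
It belongs to a list $\mathcal K_n$ of at most $n^C$ plates that does not depend on $f$.

Put $w=V^{-1/2}$. Let $w^*(y)$ be the larger of $w(y)$ and the supremum of the averages of $w$ over windows of area at least $n^{-2}$ that contain $y$.

We use the following theorem of Strömberg (1978); see also Katz (1999). The maximal operator over rectangles whose longer side is parallel to one of $N$ equally spaced directions has norm $O(\log N)$ on $L^2(\mathbb R^2)$. Each of our windows lies in such a rectangle of comparable area, with $N=n^2$. Applying the theorem to $w$ restricted to $[-1,2]^2$, we obtain
$$\int(w^*)^2\le C(\log n)^2\int w^2=2C(\log n)^2\,nR_n(f).\tag{5.1}$$

We now establish four lemmas. The first two show that frames of neighbouring levels have nearly the same value. The other two show that frames exist. In the first two, all constants depend only on $D$; we take $\delta$ small and $L$ large in terms of $D$.

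Below, a *line* is a line in the plane carrying an affine height. If two lines $a,b$ cross, let $\operatorname{gap}(a,b)$ be the absolute difference of their heights at the crossing. Valid rods of level $t$ that meet have gap at most $2\tau(t)$.

**Lemma 5.1.** *Take a valid grid of level $t$ with rows $a_1,a_2,a_3$, and put $\tau=\tau(t)$. Let $z$ be a point whose coordinates are at most $2D$ in absolute value. There is a line $a_z$ through $z$, of slope $O(\delta)$, such that*
$$\operatorname{gap}(a_z,b)\le C\{\tau+\max_i\operatorname{gap}(a_i,b)\}\tag{5.2}$$
*for every line $b$ whose angle with the $u$-axis has sine at least $1/4$. The height of $a_x$ at $x$ is the value of the grid.*

**Proof of Lemma 5.1.** Represent a line by a point $p$ and a direction $d$ in $\mathbb R^3$, the third coordinate being height. For two lines put
$$[a,b]=\det(p-p',d,d').$$
This is the classical reciprocal product of line geometry. If the lines cross in the plane, then
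$$|[a,b]|=\operatorname{gap}(a,b)\,|d_1d_2'-d_2d_1'|.\tag{5.3}$$

A row with parameters $(v,s,c,k)$ has $p=(0,v,c)$ and $d=(1,s,k)$. For fixed $b$, the product $[a,b]$ is then affine in these parameters, apart from the term $(vk-cs)d_1'$. Let $\sum\lambda_i=1$, and let $a$ be the line whose parameters are the $\lambda$-weighted sums of those of the rows. It follows that
$$[a,b]=\sum_i\lambda_i[a_i,b]-\Delta(\lambda)d_1',\tag{5.4}$$
with $\Delta$ as in (3.1).

Write $z=(u_0,v_0)$ and $h_i=v_i+s_iu_0-v_0$. For $|\theta|\le1$ let $\lambda(\theta)$ solve
$$\sum\lambda_i=1,\qquad\sum\lambda_ih_i=0,\qquad\sum\lambda_ih_i^2=\theta.$$
The $h_i$ are bounded and separated, so $\lambda(\theta)=O(1)$. The corresponding line passes through $z$ and has slope $O(\delta)$. By (5.3) and (5.4), it suffices to find $\theta$ with $\Delta\{\lambda(\theta)\}=O(\tau)$.

Subtracting one affine function from all heights leaves the gaps and $\Delta$ unchanged. So we may assume that the first column has height zero and that $k_1=0$. Put $M=\max|k_i|$.

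Row $i$ meets column $j$ at $(u_j+O(\delta),v_i+O(\delta))$. The first column therefore gives
$$c_i=-k_iu_1+O(\tau+\delta M).$$
Hence the height of the second column at its crossing with row $i$ is $k_i(u_2-u_1)+O(\tau+\delta M)$. That height is an affine function of $v$, and its slope is consequently $O(\tau+M)$. So, for some number $\chi$,
$$k_i=\chi(v_i-v_1)+O(\tau+\delta M).$$
For small $\delta$ this shows that $M$ and the $c_i$ are $O(\tau+|\chi|)$. The expression in braces in (3.1) is then $\chi(h_i-h_j)^2+O(\tau+\delta|\chi|)$, and so
$$\Delta\{\lambda(\theta)\}=\chi\theta+O(\tau+\delta|\chi|).$$
If $|\chi|$ is at most a large multiple of $\tau$, any $\theta$ will do. Otherwise $\Delta$ changes sign on $[-1,1]$ and has a zero there. We take a $\theta$ minimising $|\Delta|$; for $z=x$ this is the choice made in Section 3.1. □

Interchanging rows and columns gives lines $b_z$ with the corresponding property. Apply (5.2) first to $a_z$ and the three columns, and then to $b_{z'}$ and $a_z$. This yields
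$$\operatorname{gap}(a_z,b_{z'})\le C\tau.\tag{5.5}$$

**Lemma 5.2.** *(i) If $x$ is $t/2$-regular, every valid frame of level $t$ about $x$ has value within $C_1\tau(t)$ of $f(x)$.*

*(ii) The values of valid frames about $x$ of levels $t$ and $2t$ differ by at most $C\tau(t)$.*

**Proof of Lemma 5.2.** We first show that a valid frame of level $t$ provides a segment $J\ni x$, and an affine function $G$ on $J$, with these properties:

- the ends of $J$ lie on rods of the frame;
- $G(x)$ is the value of the frame;
- $|f(z)-G(z)|\le C_1\tau(t)$ at every $t/2$-regular point $z\in J$.

For a triangle $T$, the segment $J$ may be the chord through $x$ in any direction. Indeed $|f-G|\le3\tau(t)$ on $\partial T$. A $t/2$-regular point $z\in T$ has a window of area $t/2>6|T|=|T-T|$. Some diameter of this window therefore leaves $T$ on both sides of $z$. On that diameter $f-G$ is within $\tau(t/2)$ of an affine function, and it is at most $3\tau(t)$ in absolute value at the two exit points. Hence $|f(z)-G(z)|\le6\tau(t)$.

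For a grid, let $J$ be the part of $a_x$ between a column with negative intercept and one with positive intercept. Let $G$ be the height of $a_x$. In grid coordinates, a $t/2$-regular point $z\in J$ has a window with a semi-axis of length at least $(L/2\pi)^{1/2}$. Let $b$ be that axis, carrying the best affine approximation on the window. It makes an angle at least $\pi/4$ with one of the coordinate axes. For large $L$ it therefore crosses all three rows, or all three columns, inside the window and with gaps $O\{\tau(t)\}$. By (5.2), $f(z)$ is within $O\{\tau(t)\}$ of the height at $z$ of $a_z$ or of $b_z$. By (5.5), both of those heights are within $O\{\tau(t)\}$ of $G(z)$.

Taking $z=x$ proves (i).For (ii), suppose first that one frame is a triangle. Choose the two segments $J$ on a common line. The ends of their intersection lie on rods, so they are $t$-regular. Both affine functions are within $C\tau(t)$ of $f$ at these ends. Hence they are within $C\tau(t)$ of each other at $x$.

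Now let $F$ and $F'$ be grids of levels $t$ and $2t$. Let $Q$ be the linear map from $F$-coordinates to $F'$-coordinates. Its singular values $\sigma_1\ge\sigma_2$ have product $1/2$, so $\sigma_1\ge1/2$ and $\sigma_2\le1$. Let $e$ be a unit vector with $|Qe|=\sigma_2$.

By (5.5) we may interchange rows and columns in either grid. So we may assume that the unit vector $d$ along the $u$-axis of $F$ makes an angle at least $\pi/4$ with the line $\mathbb Re$. Then $|Qd|\ge\sigma_1/\sqrt2$. We may also assume that the $v$-axis of $F'$ makes an angle at least $\pi/4$ with the line $\mathbb RQd$.

The rows of $F$ meet $\mathbb Re$ within distance $2D$ of $x$, in either system of coordinates. In $F'$-coordinates they extend at least $L^{1/2}/8$ on both sides of these points. Their directions, and that of $a_x$, are within $O(\delta)$ of the direction of $Qd$. So the rows of $F$ meet the columns of $F'$, as rods, and all nine gaps are at most $2\tau(t)$.

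Let $d'$ be the unit direction of a column of $F'$. In $F$-coordinates, the sine of its angle with $d$ is
$$\frac{|\det(Qd,d')|}{\sigma_1\sigma_2|Q^{-1}d'|}\ge\frac{|\det(Qd,d')|}{\sigma_1}\ge\frac12-O(\delta).$$
By (5.2) for $F$, the line $a_x$ has gap $O\{\tau(t)\}$ with each column of $F'$. By (5.2) for the columns of $F'$, it then has gap $O\{\tau(t)\}$ with the line $b_x$ of $F'$. These two lines cross at $x$, which proves (ii). □

*The fixed point.* Fix $x$. Let $t_0=t_0(x)$ be the largest power of two with $t_0^{1/2}w^*(x)<\eta/10$. Then $x$ is $t_0$-regular, $c/n\le t_0<1$, and
$$\tau(t_0)\le Cn^{-1/2}w^*(x).\tag{5.16}$$

For a window $H=x+AU$, the *$H$-coordinates* of a point $y$ are $A^{-1}(y-x)$. Put
$$\kappa(H)=(L|H|)^{1/2}\,|H|^{-1}\int_Hw.$$
Call $y\in H$ *good* if $V(y)\ge8L|H|$. The plate of a good point has level at least $L|H|$. If $\kappa(H)\le\eta/10$, Markov's inequality shows that the good points fill all but a fraction $\eta/3$ of $H$.

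Call $y$ *central* if $x\in\frac14W(y)$. If $y$ is not central, let $\ell(y)$ be the line containing the diameter of $W(y)$ conjugate to the direction $y-x$. This line does not depend on $H$ and does not contain $x$.

In $H$-coordinates, let $p$ and $q$ be the conjugate semi-diameters of $W(y)$, with $p$ parallel to $y$. Then $|p|\le4$ and $|\det(p,q)|=V(y)/|H|$. For good $y$ it follows that
$$|q|\ge2L.\tag{5.6}$$
So $K(y)$ contains all points of $\ell(y)$ at distance less than $L/2$ from $y$.

Still in $H$-coordinates, let $\nu(y)$ be the unit normal to $\ell(y)$ with $\nu(y)\cdot y>0$. For a unit vector $e$ define
$$m_H(e)=|H|^{-1}\int_Hm(y,e)\,dy,\qquad m(y,e)=\begin{cases}1,&y\text{ central},\\ \{\nu(y)\cdot e\}_+,&\text{otherwise}.\end{cases}$$
By dominated convergence, $\kappa(H)$ and $m_H(e)$ are continuous in $A$ and $e$.

Call $H$ *balanced* if $\kappa(H)\le\eta/10$ and $m_H(e)\ge\eta$ for all $e$. Call it *critical* if it is balanced and $\kappa(H)=\eta/10$.

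**Lemma 5.3.** *For every $t\in(t_0,1]$ there is a balanced window $H$ centred at $x$ with $t_0<L|H|\le t$, such that $H$ is critical or $L|H|=t$.*

**Proof of Lemma 5.3.** We first show that, for every $H$,
$$m_H(e)+m_H(e')>3\eta\quad\text{if the lines }\mathbb Re,\ \mathbb Re'\text{ make an angle at least }\pi/8.\tag{5.7}$$
The points $y=\alpha e+\alpha'e'$ with $\frac14<\alpha,\alpha'<\frac12$ fill a fraction at least $\sin(\pi/8)/(16\pi)$ of $U$. Take such a point that is not central. Since $\nu\cdot y>0$, the larger of $\nu\cdot e$ and $\nu\cdot e'$ is at least half of $\max(|\nu\cdot e|,|\nu\cdot e'|)$. It is therefore at least $\frac12\sin(\pi/16)$. The product of the two bounds exceeds $7\times10^{-4}$, which gives (5.7).

Let $\mathcal C$ be the convex set of pairs $(s,\zeta)$, where $t_0\le s\le t$ and $\zeta$ is a traceless symmetric matrix with eigenvalues in $[-1,1]$. The matrices $\zeta$ form a Euclidean disc. Associate with $(s,\zeta)$ the window $H$ with
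$$A=\tfrac12\exp\{-r(I-\zeta)\},$$
where $r>0$ is determined by $L|H|=s$. Define a continuous vector field on $\mathcal C$ by
$$Z_0=\eta/10-\kappa(H),\qquad Z_1=\int_{|e|=1}\{\eta-m_H(e)\}_+\,(2ee^{T}-I)\,de.$$
By Brouwer's theorem, the map that adds $(Z_0,Z_1)$ and then projects onto $\mathcal C$ has a fixed point.

When $s=t_0$ we have $\kappa(H)\le t_0^{1/2}w^*(x)$, so $Z_0>0$. At the fixed point, therefore, $s>t_0$ and $Z_0\ge0$, with $Z_0=0$ unless $s=t$. Moreover, either $Z_1=0$, or $\zeta$ has eigenvalues $\pm1$ and $Z_1$ is a positive multiple of $\zeta$.

Suppose that $m_H(e_0)<\eta$ for some $e_0$. For any unit vector $e'$,
$$e'^TZ_1e'=\int\{\eta-m_H(e)\}_+\cos\{2\angle(e,e')\}\,de.$$
By (5.7), this is positive whenever $m_H(e')<2\eta$. Taking $e'=e_0$ shows that $Z_1\ne0$. So $\zeta$ has eigenvalues $\pm1$, and the major semi-axis of $H$ equals $1/2$.

Let $e_*$ point along the minor axis of $H$, so that $e_*^T\zeta e_*=-1$. Every window has semi-axes at most $1/2$. Hence, in $H$-coordinates, the vector $q$ in (5.6) has component at most $1$ along the major axis. It follows that $|\nu(y)\cdot e_*|\le1/(2L)$ for every good point that is not central. The central points fill a fraction less than $\eta$ of $H$, because $m_H(e_0)<\eta$. Therefore
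$$m_H(e_*)\le\eta+\eta/3+1/(2L)<2\eta,$$
and so $e_*^TZ_1e_*>0$. This is impossible if $Z_1$ is a positive multiple of $\zeta$. Hence $H$ is balanced. □

**Lemma 5.4.** *Let $H$ be balanced, with $t\le L|H|<2t$. There are at most six subsets of $H$, each of area at least $c|H|$, with the following property. Whichever point $y$ is chosen from each subset, the plates of these points supply a valid frame of level $t$ about $x$. The constant $c>0$ is absolute.*

**Proof of Lemma 5.4.** The plate of a good central point contains a neighbourhood of $x$, and hence a small triangle about $x$. If such points fill a fraction at least $\eta/6$ of $H$, they form the only subset needed.

Otherwise, work in $H$-coordinates. Let $\mu$ be normalised area on $U$, restricted to good points that are not central. Then
$$\int(\nu\cdot e)_+\,d\mu\ge\eta/2\quad\text{for all unit vectors }e.\tag{5.8}$$
Choose $\epsilon$ small in terms of $\eta$ and $\delta$, and then $L$ large in terms of $\epsilon$. Divide the circle into equal arcs of length between $\epsilon/2$ and $\epsilon$. Call an arc *heavy* if $\mu\{\nu\in\text{arc}\}\ge\epsilon^2$. The other arcs have total mass at most $13\epsilon$. Let $\mathcal N$ be the set of midpoints of heavy arcs. By (5.8), the convex hull of $\mathcal N$ contains $(\eta/4)U$.

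*Case 1: the hull of some three points of $\mathcal N$ contains $\epsilon U$.* Choose points $y_1,y_2,y_3$ whose normals lie in the three corresponding arcs. The hull of these normals contains $(\epsilon/2)U$. So
$$T=\{z:\nu(y_i)\cdot z\le\nu(y_i)\cdot y_i,\ i=1,2,3\}$$
is a triangle that has the origin in its interior and lies within distance $2/\epsilon$ of it. For large $L$ its sides are rods, by (5.6). Its area in the original coordinates is at most $4|H|/\epsilon^2\le t/20$. Thus $T$ is a frame.

*Case 2: there are no such three points.* Let $\nu\in\mathcal N$. The ray from the origin in direction $-\nu$ leaves the hull of $\mathcal N$ through an edge $[\nu',\nu'']$, whose line is at distance at least $\eta/4$ from the origin. The triangle $\nu\nu'\nu''$ contains the origin but not $\epsilon U$. So one of its other two sides passes within $\epsilon$ of the origin. This means that $-\nu$ is within $2\epsilon$ of $\mathcal N$.

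Suppose that three points of $\mathcal N$ spanned lines at mutual angles at least $10\epsilon$. With suitable signs they would give three unit vectors whose hull contains $\sin(5\epsilon)U$. Moving each by at most $2\epsilon$ into $\mathcal N$ would put us in Case 1. Hence there are unit vectors $\nu_1,\nu_2$ such that every normal in a heavy arc is within $11\epsilon$ of one of $\pm\nu_1,\pm\nu_2$.

Apply (5.8) to the four unit vectors perpendicular to $\nu_1$ or $\nu_2$. This shows that $|\det(\nu_1,\nu_2)|\ge\eta/4$, and that each of the four clusters has mass at least $\eta/4$.

Under $\mu$, the variable $\nu_1\cdot y$ has density less than one. It exceeds $-11\epsilon$ on the cluster at $\nu_1$, and is less than $11\epsilon$ on the cluster at $-\nu_1$. Divide each of these two clusters into quarters of equal mass, in increasing order of $\nu_1\cdot y$. Keep the second and fourth quarters of the former, and the first quarter of the latter. On these three sets the values of $\nu_1\cdot y$ are separated from one another, and from zero, by at least $\eta/20$, and both signs occur. Choose three sets for $\nu_2$ in the same way.

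Use the coordinates $u=\nu_1\cdot z$ and $v=\nu_2\cdot z$. For $y$ in one of the first three sets, $\ell(y)$ has the form $u=u_j+r_jv$, with
$$u_j=\nu_1\cdot y+O(\epsilon/\eta),\qquad r_j=O(\epsilon/\eta).$$
The other three sets give rows in the same way. Multiply both coordinates by the factor that makes the unit square have original area $t/L$. This factor lies between $1/2$ and $2\eta^{-1/2}$. The slopes and intercepts now meet the requirements for a grid, and (5.6) gives the required lengths when $L$ is large. □

We return to the proof of Theorem 3.1. Since $w\ge\sqrt2$, no window with $L|H|=1$ is balanced. So Lemma 5.3, with $t=1$, provides a critical window. Let $t^*\ge t_0$ be the least power of two for which some critical window $H^*$ centred at $x$ has
$$t^*\le L|H^*|<2t^*.$$
By Lemma 5.3 and the minimality of $t^*$, there is a balanced window with $L|H|=t$ for every power of two $t$ with $t_0<t<t^*$. By Lemma 5.4, valid frames about $x$ therefore exist at every level in $(t_0,t^*]$.

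Lemma 5.2(i) applies at levels up to $2t_0$, and Lemma 5.2(ii) links each higher level to the one below. The numbers $\tau(2^jt_0)$ decrease geometrically. So the value $c$ of *any* valid frame about $x$, of level $t\le t^*$, satisfies
$$|c-f(x)|\le\begin{cases}C_1\tau(t),&t\le t_0,\\ C\tau(t_0),&t_0\le t\le t^*.\end{cases}\tag{5.9}$$

Suppose that $\mathcal S$ consists of valid plates and supplies a frame of level $t^*$ about $x$. After the step at level $t^*$, the number in the definition of $g_{\mathcal S}(x)$ is within $C\tau(t_0)$ of $f(x)$. By (5.9), every later interval contains a point within $C\tau(t_0)$ of $f(x)$. The later steps therefore preserve this bound. By (5.16),
$$|g_{\mathcal S}(x)-f(x)|\le Cn^{-1/2}w^*(x).\tag{5.10}$$

Now take a Poisson process on the torus with intensity $C_2(\log n)(w^*)^2$, and let $\mathcal S$ consist of the plates of its points. Because $H^*$ is critical,
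$$(w^*)^2\ge\frac{(\eta/10)^2}{L|H^*|}\quad\text{throughout }H^*.$$
For large $C_2$, each subset of $H^*$ in Lemma 5.4 thus has Poisson mean at least $\log n$. So for each fixed $x$, (5.10) holds with probability at least $1-6/n$. By (5.1) and $R_n(f)\ge1/n$,
$$E\|g_{\mathcal S}-f\|^2\le C(\log n)^2R_n(f),\qquad E\,\#\mathcal S\le C(\log n)^3\,nR_n(f).$$
By Markov's inequality, some realisation satisfies both bounds with $3C$ in place of $C$. □

**Proof of Theorem 2.1.** For $\mathcal S\subset\mathcal K_n$ put $\pi(\mathcal S)=(\#\mathcal S+1)\log(2\#\mathcal K_n)$, so that $\sum_{\mathcal S}e^{-\pi(\mathcal S)}\le1$. Let $\mathcal S_0$ be the set given by Theorem 3.1, and write $g_0=g_{\mathcal S_0}$.

Use the Gaussian tail bound in the first model and Bernstein's inequality in the second. They give a constant $C_3$, depending only on $B$, such that for each $s>0$, with probability at least $1-e^{-s}$,
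$$2\Big\{\hat I(g_{\mathcal S}-g_0)-\int f\,(g_{\mathcal S}-g_0)\Big\}\le\tfrac14\|g_{\mathcal S}-g_0\|^2+C_3\frac{\pi(\mathcal S)+s}{n}$$
for all $\mathcal S$ simultaneously.

Let $\hat g=g_{\hat{\mathcal S}}$, where $\hat{\mathcal S}$ minimises
$$\|g_{\mathcal S}\|^2-2\hat I(g_{\mathcal S})+C_3\pi(\mathcal S)/n.$$
On the above event, comparison with $\mathcal S_0$ gives
$$\|\hat g-f\|^2\le3\|g_0-f\|^2+2C_3\{\pi(\mathcal S_0)+s\}/n.$$
Integrating over $s$ and using Theorem 3.1, we obtain $E\|\hat g-f\|^2\le C(\log n)^4R_n(f)$.

It remains to choose the bandwidths. By compactness there is a finite set $\mathcal A_n$ of bandwidth matrices with the following property: every window of area at least $(4B^2n)^{-1}$ contains a concentric window, of at least half its area, whose matrix is in $\mathcal A_n$. Let $A(x)\in\mathcal A_n$ correspond in this way to $W(x)$. Then
$$E\{\hat f_{A(x)}(x)-f(x)\}^2\le C\rho(x)^2.$$
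Let $\hat A(x)$ minimise $|\hat f_A(x)-\hat g(x)|$ over $A\in\mathcal A_n$. Then
$$|\hat f_{\hat A(x)}(x)-f(x)|\le2|\hat g(x)-f(x)|+|\hat f_{A(x)}(x)-f(x)|.$$
Squaring, taking expectations and integrating completes the proof. □

**Proof of Theorem 4.1.** We use the lemmas of Fano and Assouad; see Tsybakov (2009, Chapter 2).

(i) Put $k=\lceil(10n/\log n)^{1/2}\rceil$. Divide the torus into $k^2$ squares of area $a=k^{-2}$, and let $f$ be the indicator of one of them. Two such functions are at squared distance $2a$. Their Kullback–Leibler divergence is $na\le\frac1{10}\log n$, while $\log k^2\ge\frac12\log n$. By Fano's lemma, the risk is at least $ca$ for one of them.

A point inside the square, at distances $r_1,r_2$ from the nearest vertical and horizontal sides, has a window of area $\pi r_1r_2$ on which $f$ is constant. These points contribute $O\{n^{-1}\log^2(na)\}$ to $R_n(f)$. A point outside, at distance $r$ from the square in the maximum norm, has such a window with semi-axes $r$ and $1/2$. These points contribute at most
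$$C\int_0^{1/2}\min\{1,(nr)^{-1}\}\,(r+a^{1/2})\,dr=O(n^{-1}).$$
Since $na=O(\log n)$, this proves (i).

(ii) First let $d=3$, and put $k=\lceil n^{1/4}\rceil$. Let $\gamma\ge0$ be a smooth nonzero function supported in $(0,1)^2$, whose Hessian has norm at most $1/8$. For signs $\varepsilon_j$ indexed by $j\in\{0,\dots,k-1\}^2$, put
$$G(u,v)=\tfrac12+\tfrac18(u^2-v^2)+k^{-2}\sum_j\varepsilon_j\,\gamma\{k(u,v)-j\}.$$
Let $f(u,v,z)=1\{z<G(u,v)\}$ on $[0,1)^3$, extended periodically. The $k^2$ signs control disjoint sets, each of volume of order $k^{-4}\asymp n^{-1}$. By Assouad's lemma, the risk is at least $ck^2/n\ge cn^{-1/2}$ for some choice of signs.

For every choice we have $\frac14\le G\le\frac34$ and $|G_u|,|G_v|\le\frac12$. Also $G_{uu}\ge\frac18$, $|G_{uv}|\le\frac18$ and $-\frac38\le G_{vv}\le-\frac18$. Taylor's formula gives
$$G(u+a,v+b)\ge G(u,v)+\nabla G(u,v)\cdot(a,b)-b^2/4.$$
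Take a point with $z\ge1/8$ and $s=G(u,v)-z>0$. Let $r_1,r_2$ be the distances of $u,v$ from $\{0,1\}$. Then $f=1$ at all points $(u+a,v+b,z')$ with
$$|a|\le r_1/20,\qquad|b|\le s^{1/2}r_2/20,\qquad|z'-z-\nabla G(u,v)\cdot(a,b)|\le s/20.$$
This parallelepiped contains a concentric window of volume at least $cs^{3/2}r_1r_2$. Points above the surface with $z\le7/8$ are treated in the same way, with $u$ and $v$ interchanged. Together these points contribute at most
$$C\int_0^1\!\!\int_0^1\!\!\int_0^1\min\{1,(ns^{3/2}r_1r_2)^{-1}\}\,ds\,dr_1\,dr_2\le Cn^{-2/3}$$
to $R_n(f)$. The remaining points have horizontal windows of volume at least $c\min(z,1-z)$, and contribute $O(n^{-1}\log n)$.

For $d>3$, let $f$ be constant in the additional coordinates, and extend each window in those directions by a fixed amount. Both bounds change only by constant factors. □

## REFERENCES

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.

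Candès, E.J. and Donoho, D.L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* **57**, 219–266.

Donoho, D.L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27**, 859–897.

Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

Dossal, C., Le Pennec, E. and Mallat, S. (2011). Bandlet image estimation with model selection. *Signal Processing* **91**, 2743–2753.

Fan, J., Hall, P., Martin, M. and Patil, P. (1993). Adaptation to high spatial inhomogeneity based on wavelets and on local linear smoothing. *Mimeo Series 2307*, Institute of Statistics, University of North Carolina.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* **21**, 269–304.

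Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159**, 479–543.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

Katz, N.H. (1999). Maximal operators over arbitrary sets of directions. *Duke Math. J.* **97**, 67–79.

Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121**, 137–170.

Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* **43**, 1178–1242.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

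Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738**, 85–277. Springer, Berlin.

Ruppert, D. and Wand, M.P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22**, 1346–1370.

Strömberg, J.-O. (1978). Maximal functions associated to rectangles with uniformly distributed directions. *Ann. of Math.* **107**, 399–402.

Takeda, H., Farsiu, S. and Milanfar, P. (2007). Kernel regression for image processing and reconstruction. *IEEE Trans. Image Process.* **16**, 349–366.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Tyler, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15**, 234–251.
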